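\documentclass[conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\im}{im}

\begin{document}

\title{When Pseudoinverse Cartesian Control Tracks\\ from Almost Every Configuration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the closed loop formed by a logarithmic tracking law on a matrix Lie group and the Jacobian pseudoinverse of a serial arm, without assuming that the Jacobian keeps full rank. The reference is piecewise smooth, and the arm has no joint limits and has proper forward kinematics, as every revolute arm does. From almost every configuration at which the law is defined, either the error decays exponentially for all time or the arm stops at a singularity with semidefinite Hessian. For spatial revolute arms with at least six joints, no two consecutive axes parallel and generic offsets, we obtain a necessary and sufficient condition: commands within an open region are tracked from almost every configuration exactly when no corank one singularity with definite Hessian lies over the region. For orientation control no genericity is needed. A revolute arm tracks every reference exponentially from almost every configuration if and only if it can reach every orientation. These results hold for any smooth weighting and any smooth null space motion.
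\end{abstract}

\section{Introduction}

A Cartesian velocity controller has two stages. The first turns the pose error into an end effector velocity, and the second turns that velocity into joint rates. Prabhu, Saxena and Sastry \cite{PSS}, seeking a globally stable Cartesian controller, proved that a first stage built from the matrix logarithm makes the error decay exponentially. On their Sawyer arm the second stage is the pseudoinverse of the Jacobian. Their proof treats the pose as directly actuated, so it does not cover this stage. The pseudoinverse is unbounded near singular configurations, and every spatial revolute arm has such configurations.

The usual way around this difficulty is to assume that the Jacobian keeps full rank along the solution. That is an assumption about the motion which the theorem is supposed to predict. In this paper we replace it by a condition on the arm. Throughout, the arm has proper kinematics, some nonsingular configuration and no joint limits, and the reference is piecewise smooth.

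We show that the pseudoinverse almost never runs into a singularity with indefinite Hessian (Theorem \ref{thm:main}). For the arms that we call nondegenerate, it almost never stops anywhere but at a \textit{dead end}, from which no joint motion at all could continue to follow the command. This yields an exact criterion for tracking (Theorem \ref{thm:criterion}). Spatial revolute arms with at least six joints and no two consecutive axes parallel are nondegenerate for almost all joint offsets (Theorem \ref{thm:generic}).

In two common cases we locate the stopping points with no genericity assumption. In orientation control, a revolute arm almost never stops in the interior of its reachable set (Theorem \ref{thm:orientation}). In particular, the unmodified controller of \cite{PSS}, applied to the orientation of a Sawyer without joint limits, achieves almost global exponential tracking. In pose control, a seven joint arm with orthogonal spherical shoulder and wrist almost never stops unless its elbow is fully extended or folded (Theorem \ref{thm:srs}).

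Section \ref{sec:related} discusses earlier work and Section \ref{sec:background} fixes notation. Section \ref{sec:control} shows that pseudoinverse control is a gradient flow and proves the general results, followed by a bound on large joint speeds and a discrete time version. Section \ref{sec:arms} treats the two special cases.

\section{Related Work}\label{sec:related}

Pseudoinverse control is due to Whitney \cite{Whitney}, and Li\'egeois \cite{Liegeois} added null space motion. Lynch and Park \cite{LP} combine it with a logarithmic error, as does \cite{PSS}. The best known global results are negative. Baillieul, Hollerbach and Brockett \cite{BHB} observed that the pseudoinverse does not keep an arm away from singularities. Gottlieb \cite{Gottlieb} showed that adding joints cannot remove them, and Baker and Wampler \cite{BW} ruled out repeatable tracking on all of $SO(3)$; see the survey \cite{Pavesic}. Much of the later work therefore changes the controller, by damping \cite{NH} or by continuation \cite{Borisevich}; see \cite{Survey} for a recent account. We leave the controller unchanged and ask how large the set of bad initial configurations is.

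Singularities have long been classified by the sign of a Hessian, both for control moment gyroscopes \cite{MA} and for arms \cite{Bedrossian}. That test is local. It describes which motions leave a singularity, and does not say whether a given controller will arrive there. Our closed loop is also the path lifting equation of the continuation method, for which global existence has been proved under hypotheses that keep the path away from singular values \cite{Chitour}. Our paths may cross them. We know of no earlier theorem giving global existence for almost every initial configuration in that situation.

Our proofs borrow several ideas. The use of Sard's theorem comes from global Newton and probability one homotopy methods \cite{Smale,CMY}, and the change of time from Branin \cite{Branin}. The avoidance of strict saddles by gradient methods is proved in \cite{Lee}. Lemma \ref{lem:length} adapts an argument of Kurdyka \cite{Kurdyka}. The area form used in Section \ref{sec:arms} was studied by Bavard and Ghys \cite{BG}, and the Morse theory of spherical linkages by Kapovich and Millson \cite{KM}.

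\section{Mathematical Background}\label{sec:background}

\subsection{Serial Arms}

Let $G$ be a matrix Lie group of dimension $m$, with Lie algebra $\mathfrak g$. An \textit{arm} on $G$ is a product of exponentials \cite{MLS}
\begin{equation}
f(\theta)=e^{\theta_1\eta_1}\cdots e^{\theta_n\eta_n}g_0,\qquad \eta_i\in\mathfrak g\setminus\{0\}.
\end{equation}
The coordinate $\theta_i$ lies on a circle for a revolute joint and on a line otherwise. We call the joint space $Q$. The body Jacobian $J=(J_1,\dots,J_n)$ is defined by $f^{-1}\dot f=J\dot\theta$. Its columns satisfy
\begin{equation}\label{eq:dJ}
\partial_jJ_i=[J_i,J_j]\ \ (j>i),\qquad \partial_jJ_i=0\ \ (j\le i).
\end{equation}
A configuration is \textit{regular} if $J$ has rank $m$, and \textit{singular} otherwise.

We always assume that $f$ is proper, meaning that compact sets have compact preimages, and that some configuration is regular. Properness is automatic for revolute arms. Since $f$ is analytic, the singular configurations form a null set.

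\subsection{The Hessian at a Singularity}

A \textit{multiplier} at $\theta$ is a nonzero covector $\lambda\in\mathfrak g^*$ with $\lambda J=0$. On $SE(3)$ it is a wrench that loads no joint. Write $DJ[x]$ for the derivative of $J$ in the direction $x$. For $x,x'\in\ker J$, put
\begin{equation}\label{eq:B}
B_\lambda(x,x')=\lambda(DJ[x]x')=\sum_{i<j}x'_ix_j\,\lambda([J_i,J_j]).
\end{equation}
This form is symmetric, because $B_\lambda(x,x')-B_\lambda(x',x)=\lambda([Jx',Jx])=0$. The \textit{Hessian} is the quadratic form $H_\lambda(x)=B_\lambda(x,x)$ on $\ker J$.

\begin{definition}
A \textit{dead end} is a configuration at which $J$ has rank $m-1$ and $H_\lambda$ is definite.
\end{definition}

\subsection{The Logarithmic Map}

Let $\mathcal D\subset\mathfrak g$ consist of the matrices whose eigenvalues have imaginary part in $(-\pi,\pi)$. This set is open and star shaped about $0$. The exponential maps it diffeomorphically onto an open subset of $G$, and $\log$ denotes the inverse. On $SO(3)$ and $SE(3)$, the set $\exp\mathcal D$ omits only the elements that rotate by exactly $\pi$, which form a null set.

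\subsection{Two Standard Tools}

\subsubsection{Unstable equilibria}
Let $X$ be a smooth vector field, and let $S$ be the set of equilibria at which the linearization has an eigenvalue with positive real part. Then the points whose orbits converge to a point of $S$ form a null set. Indeed, by the center-stable manifold theorem \cite[Thm.~III.7]{Shub}, each point of $S$ has a neighborhood in which all orbits that remain forever lie on a submanifold of positive codimension. Countably many such neighborhoods cover $S$, and the flow preserves null sets. This is the argument of \cite{Lee}.

\subsubsection{Definable sets}
A set or map is \textit{definable} if it is given by a first order formula in polynomials and in analytic functions restricted to compact cubes. We use the following facts \cite{vdDM}.
\begin{itemize}
\item A definable set is a finite union of smooth submanifolds.
\item Definable maps do not raise dimension. A definable family of $a$-dimensional sets over a $b$-dimensional base has dimension $a+b$.
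\item A definable surjection has a definable right inverse.
\item A definable function on a subset of $\mathbb R^m$ is $C^1$ off a null set. On coordinate lines it is piecewise monotone, with a uniformly bounded number of pieces.
\end{itemize}

\section{Pseudoinverse Control on Matrix Lie Groups}\label{sec:control}

\subsection{Problem Formulation}

We use the frame notation of \cite{PSS}. The tool pose is $g_{ST}=f(\theta)$. The reference $g_{SD}:[0,\infty)\to G$ is continuous, and smooth on each closed interval between consecutive \textit{break times}. These form a locally finite set, in which we include $0$. Put
\[
g_{TD}=g_{ST}^{-1}g_{SD},\quad \xi=\log g_{TD},\quad V^b_{SD}=g_{SD}^{-1}\dot g_{SD}.
\]
For a gain $k>0$, the controller is
\begin{align}
u&=k\xi+g_{TD}V^b_{SD}g_{TD}^{-1},\label{eq:u}\\
\dot\theta&=J^\dagger u+(I-J^\dagger J)\,z(t,\theta),\label{eq:loop}
\end{align}
where $J^\dagger=A^{-1}J^T(JA^{-1}J^T)^{-1}$. The positive definite weight $A(\theta)$ and the null space motion $z$ are arbitrary smooth functions. The choice $A=I$, $z=0$ is the controller implemented in \cite{PSS}.

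Let $\Theta$ be the open set of regular $\theta_0$ with $g_{TD}(0)\in\exp\mathcal D$. On $SO(3)$ and $SE(3)$ it has full measure in $Q$. For $\theta_0\in\Theta$, let $[0,t^*)$ be the maximal interval on which \eqref{eq:loop} has a solution through regular configurations. On this interval $J\dot\theta=u$, so $\dot g_{TD}=-k\xi g_{TD}$. As shown in \cite{PSS}, it follows that $\xi(t)=e^{-kt}\xi_0$, where $\xi_0$ is the initial error. Thus the tool follows the \textit{command}
\begin{equation}\label{eq:command}
\gamma(t)=g_{SD}(t)\exp(-e^{-kt}\xi_0),
\end{equation}
whose body velocity is $u$. The command is defined for all $t\ge0$ and depends on $\theta_0$ only through $\xi_0$.

We say that $\theta_0$ \textit{tracks} if $t^*=\infty$, and \textit{stops} otherwise. A configuration that tracks has exactly exponential error decay, so the whole problem is to decide which configurations stop. The map $\theta_0\mapsto\xi_0$ is a submersion on $\Theta$. Hence a property of almost every $\xi_0$ holds for almost every $\theta_0$.

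\subsection{The Controller as a Gradient Flow}

We first show that almost every command is in general position.

\begin{lemma}\label{lem:sard}
Let $\phi:P\to G$ be a smooth map from a manifold. For almost every $\xi_0\in\mathcal D$, whenever $\phi(p)=\gamma(t)$ we have
\begin{equation}\label{eq:transverse}
\im d\phi_p+\mathbb R\dot\gamma(t)=T_{\gamma(t)}G,
\end{equation}
and $d\phi_p$ itself is onto if $t$ is a break time. In particular, almost every command avoids any given submanifold of codimension at least two.
\end{lemma}
\begin{proof}
Let $\Psi(t,g)=e^{kt}\log(g^{-1}g_{SD}(t))$. For fixed $t$ this is a diffeomorphism in $g$ onto its image, and $\Psi(t,g)=\xi_0$ exactly when $g=\gamma(t)$. Differentiating along the command gives $\partial_t\Psi=-(\partial_g\Psi)\dot\gamma$. Between break times, \eqref{eq:transverse} therefore says that $\xi_0$ is a regular value of $(t,p)\mapsto\Psi(t,\phi(p))$. Apply Sard's theorem to this map on each interval, and to $p\mapsto\Psi(t,\phi(p))$ at each break time.
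\end{proof}

Fix $\xi_0$ satisfying Lemma \ref{lem:sard} for $\phi=f$. Over an open interval between break times, the set
\[
M=\{(t,\theta):f(\theta)=\gamma(t)\}
\]
is a manifold of dimension $n-m+1$. Its tangent space is $\{(s,x):Jx=su\}$. We give it the metric induced by $dt^2+d\theta^TA\,d\theta$ and write $\tau(t,\theta)=t$. Solutions with initial error $\xi_0$ are curves in $M$. The next lemma shows that they climb the function $\tau$.

\begin{lemma}\label{lem:gradient}
The critical points of $\tau$ are the points of $M$ at which $\theta$ is singular. At such a point $J$ has rank $m-1$, there is a unique multiplier with $\lambda(u)=1$, and the Hessian of $\tau$ is $H_\lambda$. Away from these points, solutions of \eqref{eq:loop} are, up to an increasing change of time, the orbits of a smooth vector field
\begin{equation}\label{eq:X}
X=\nabla\tau+|\nabla\tau|^2Y-\langle Y,\nabla\tau\rangle\nabla\tau
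\end{equation}
on $M$, where $Y$ is smooth.
\end{lemma}
\begin{proof}
We have $d\tau=0$ exactly when $u\notin\im J$. By \eqref{eq:transverse}, this happens exactly when $J$ is singular, and then the rank is $m-1$ and $\lambda(u)\neq0$. Take a curve in $M$ through such a point, with velocity $(0,x)$. It satisfies $J\theta'=u\,t'$. Differentiating and applying $\lambda$ gives $\lambda(DJ[x]x)=t''$, which identifies the Hessian.

At a regular point, $(1,J^\dagger u)$ is tangent to $M$. It is orthogonal to $\ker d\tau=\{0\}\times\ker J$, and $d\tau$ takes the value $1$ on it. Hence it equals $\nabla\tau/|\nabla\tau|^2$. Let $Y$ be the orthogonal projection of $(0,z)$ onto the tangent space of $M$. The vector $(0,(I-J^\dagger J)z)$ is the projection of $(0,z)$ onto $\ker d\tau$, so it equals $Y-\langle Y,\nabla\tau\rangle\nabla\tau/|\nabla\tau|^2$. Adding the two terms gives $X=|\nabla\tau|^2(1,\dot\theta)$.
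\end{proof}

The last two terms of \eqref{eq:X} vanish to second order at a critical point. The linearization of $X$ there is therefore the Hessian of $\tau$, regarded as a self-adjoint operator.

\subsection{Proof of Almost Global Tracking}

The critical points of $\tau$ need not be isolated, and the reference need not be analytic. We must therefore show that a solution which stops has a limit.

\begin{lemma}\label{lem:length}
For almost every $\xi_0$, every solution with initial error $\xi_0$ has finite length on bounded time intervals.
\end{lemma}
\begin{proof}
Let $\sigma(\theta)$ be the $m$th singular value of $J$. Let $\rho(g)$ be the supremum of $1/\sigma$ over $f^{-1}(g)$, with $\rho(g)=0$ if this set is empty. We claim that $\rho$ is locally integrable on $G$.

By properness, it suffices to prove this with $f$ restricted to a small closed cube $K$, whose image lies in an analytic chart. Choose a definable map $c:f(K)\to K$ such that $c(g)$ minimizes $\sigma$ on $K\cap f^{-1}(g)$. Wherever $c$ is differentiable we have $Df\cdot Dc=I$, so $\rho\le C\|Dc\|$ there. Each component of $c$ is bounded and has a bounded number of monotone pieces on each coordinate line. Its partial derivatives are therefore integrable, which proves the claim.

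The Jacobian determinant of $\xi_0\mapsto\gamma(t)$ is bounded away from zero on compact sets of $(t,\xi_0)$. By Fubini's theorem, $\rho(\gamma(t))$ is locally integrable in $t$ for almost every $\xi_0$. On a bounded time interval properness confines $\theta$ to a compact set, and \eqref{eq:loop} gives $|\dot\theta|\le C(1+\rho(\gamma(t)))$.
\end{proof}

\begin{theorem}\label{thm:main}
Fix an arm and a reference as above. For almost every $\theta_0\in\Theta$, one of the following holds.
\begin{enumerate}
\item The configuration $\theta_0$ tracks, and $\xi(t)=e^{-kt}\xi_0$ for all $t\ge0$.
\item As $t\to t^*<\infty$, the solution converges to a configuration $\theta^*$ at which $J$ has rank $m-1$. The multiplier with $\lambda(u(t^*))=1$ satisfies $H_\lambda\le0$.
\end{enumerate}
In the second case, if $H_\lambda$ is definite, then no continuous joint path that is at $\theta^*$ at time $t^*$ follows the command beyond $t^*$.
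\end{theorem}
\begin{proof}
Fix $\xi_0$ satisfying Lemma \ref{lem:length}, and Lemma \ref{lem:sard} for $\phi=f$. A solution that stops has a limit $\theta^*$. This limit is singular, since otherwise the solution could be continued. So $t^*$ is not a break time, and by Lemma \ref{lem:gradient} the corresponding orbit of $X$ converges to the equilibrium $(t^*,\theta^*)$.

If $H_\lambda$ takes a positive value there, the linearization of $X$ has a positive eigenvalue. The set $N\subset M$ of points whose orbits converge to such equilibria is null. It is also invariant, and $X$ is transverse to the regular part of each level of $\tau$. In a flow box, $N$ is thus the product of an interval with its trace on the level, so that trace is null in the level.

For each $s$, the solution map from time $0$ to time $s$ is a diffeomorphism between open subsets of the regular parts of $f^{-1}(\gamma(0))$ and $f^{-1}(\gamma(s))$. Take the union over rational $s$ between break times. We find that the configurations which violate the theorem form a null subset of the fiber $f^{-1}(\gamma(0))$.

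This holds for almost every $\xi_0$. The violating set is Borel, because $t^*$ is lower semicontinuous in $\theta_0$ and $\theta^*$ is a pointwise limit of Borel maps. Fubini's theorem now shows that it is null in $\Theta$.

Finally, if $H_\lambda$ is negative definite, then $(t^*,\theta^*)$ is a local maximum of $\tau$. No curve in $M$ continues from it to later times.
\end{proof}

\subsection{An Exact Criterion}

Theorem \ref{thm:main} leaves open the case of a semidefinite Hessian with a null vector. The structure \eqref{eq:dJ} of a serial arm lets us exclude it.

\begin{definition}
A multiplier is \textit{simple} if $\lambda([J_i,J_{i+1}])\ne0$ for all $i<n$. An arm is \textit{nondegenerate} if the poses of the configurations that have a nonsimple multiplier lie in countably many submanifolds of $G$ of codimension at least two.
\end{definition}

\begin{lemma}\label{lem:morse}
For a nondegenerate arm and almost every $\xi_0$, every critical point of $\tau$ has a nonsingular Hessian.
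\end{lemma}
\begin{proof}
By Lemma \ref{lem:sard}, almost every command meets only simple multipliers. Let $P$ be the set of pairs $(\theta,\lambda)$ with $\lambda$ a simple multiplier of unit norm. The linearization of the equations $\lambda(J_i)=0$ is
\[
(x,\mu)\mapsto\Big(\mu(J_i)+\sum_{j>i}x_j\lambda([J_i,J_j])\Big)_{i=1}^n,\qquad \mu\perp\lambda .
\]
This map is onto: we choose $\mu$ to set the last component, then $x_n$ to set the one before it, and so on. Hence $P$ is a manifold of dimension $m-1$.

Apply Lemma \ref{lem:sard} to $\phi(\theta,\lambda)=f(\theta)$ on $P$. Over almost every command, $d\phi$ has rank $m-1$ and so is injective. Suppose that $x\in\ker J$ is a null vector of $B_\lambda$. Then $\lambda DJ[x]$ vanishes on $\ker J$, so it equals $-\mu J$ for some $\mu$, which we may take orthogonal to $\lambda$. The vector $(x,\mu)$ is tangent to $P$ and is killed by $d\phi$. Thus $x=0$.
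\end{proof}

\begin{theorem}\label{thm:criterion}
Consider a nondegenerate arm. For each reference, almost every $\theta_0\in\Theta$ either tracks or stops at a dead end. For an open set $\mathcal R\subset G$, the following are equivalent.
\begin{enumerate}
\item For every reference, almost every $\theta_0\in\Theta$ whose command stays in $\mathcal R$ tracks.
\item There is no dead end in $f^{-1}(\mathcal R)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The first assertion follows from Theorem \ref{thm:main} and Lemma \ref{lem:morse}, and it shows that 2) implies 1).

Conversely, let $\theta^*\in f^{-1}(\mathcal R)$ be a dead end. The Morse lemma with parameters gives coordinates centered at $\theta^*$, and coordinates $(x,r)$ centered at $f(\theta^*)$, in which $f(x,y)=(x,-|y|^2)$. For small $\delta$, put
\[
U=\{|x|<\delta,\ |y|^2<\delta\},\quad K=\{|x|<\delta,\ |r|<\delta\}\subset\mathcal R.
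\]
The boundary of $U$ is mapped outside $K$. A joint path that starts in $U$ and whose pose stays in $K$ therefore stays in $U$, and has $r\le0$ throughout.

Choose a constant reference with $r>0$, very close to $f(\theta^*)$. For every $\theta_0$ near $\theta^*$ the initial error is small, so the command stays in $K$, and eventually it has $r>0$. All regular configurations near $\theta^*$ therefore stop.
\end{proof}

We next show that nondegeneracy is the usual case on $SE(3)$. Describe a revolute arm by its Denavit--Hartenberg parameters. Link $i$ carries axes $i$ and $i+1$, whose lines are at distance $a_i\geq0$ and make the \textit{twist angle} $\alpha_i\in[0,\pi/2]$. For $2\le i\le n-1$, link $i$ is placed relative to link $i-1$ by the rotation $\theta_i$ about axis $i$ and the fixed \textit{offset} $d_i$ along it. The lengths $a_i$ may vanish, so the next result allows intersecting axes.

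\begin{theorem}\label{thm:generic}
Fix $n\ge6$, any nonzero twist angles, and any lengths $a_i$. For almost every choice of offsets $(d_2,\dots,d_{n-1})$, the revolute arm on $SE(3)$ has regular configurations and is nondegenerate.
\end{theorem}
\begin{proof}
We begin with two observations. Suppose that a nonzero wrench is given in the frame of link $i-1$ and has no torque about axis $i$. Take that axis as the third coordinate axis. The wrench then has force $F$ and moment $L$ with $L_3=0$. Axis $i+1$ has a direction $\omega(\theta_i)$ that sweeps a cone about $e_3$. It passes through $p=a_i(\cos\theta_i,\sin\theta_i,0)+d_ie_3$, and the torque about it is $\omega\cdot(L-p\times F)$.

Suppose that this torque vanishes for all $(\theta_i,d_i)$. The coefficient of $d_i$ shows that $F$ is parallel to $e_3$. Then $\omega\cdot(p\times F)$ is constant, so $\omega\cdot L$ is constant, and hence $L=0$. The wrench is then a pure force along axis $i$, and we call $i$ \textit{exceptional}. Our first observation is that, for a nonexceptional $i$, the pairs $(\theta_i,d_i)$ giving zero torque about axis $i+1$ form a set of dimension at most one.

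The second is that only finitely many pairs $(\theta_i,d_i)$ put axis $i+1$ on a prescribed line. This holds because $\alpha_i\ne0$. For the same reason, two consecutive indices cannot both be exceptional.

Now let $\Sigma$ be the definable set of triples $(d,\theta,[\lambda])$ with $\lambda$ a nonsimple multiplier, taken up to scale. Partition $\Sigma$ according to the first index $j$ with $\lambda([J_j,J_{j+1}])=0$ and according to the set of exceptional indices. We count the parameters of each part in four stages.
\begin{itemize}
\item In the frame of link $j$, the wrench annihilates the three independent twists $J_j$, $J_{j+1}$, $[J_j,J_{j+1}]$. This leaves two parameters for $[\lambda]$.
\item For $i=j,\dots,2$ in turn, choose $d_i$. The torque about axis $i-1$ has a zero at $\theta_i$ with derivative $\lambda([J_{i-1},J_i])\neq0$. There are finitely many such zeros, so each step adds one parameter.
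\item For $i=j+1,\dots,n-1$ in turn, choose $(\theta_i,d_i)$. This adds at most one parameter, or two if $i$ is exceptional. In the latter case the preceding step adds none, by the second observation. If the exceptional index is $j+1$, it is the choice of $[\lambda]$ that adds none.
\item The angles $\theta_1$ and $\theta_n$ add two parameters.
\end{itemize}
Hence $\dim\Sigma\le2+(n-2)+2$. There are $n-2$ offsets, so for almost every $d$ the fiber of $\Sigma$ has dimension at most four. So does its image in $SE(3)$, as required.

The pairs $(\theta,[\lambda])$ with simple multiplier form a set of dimension at most five, by the first paragraph of the proof of Lemma \ref{lem:morse}. The singular configurations therefore have dimension at most $5<n$, and regular ones exist.
\end{proof}

\subsection{Discussion}

Lemma \ref{lem:gradient} explains what redundancy buys. The levels of $\tau$ are the sets of self-motions of the arm. As the command crosses a singular value, these sets may be born, vanish or reconnect, and a gradient flow almost always passes to one side of a reconnection. When $n=m$, the kernel at a critical point is a line, so every nonsingular Hessian is definite. With redundant joints the Hessian can be indefinite.

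The criterion does not involve $k$, $A$ or $z$. These choices can change which configurations reach a dead end, but they cannot make condition 1) of Theorem \ref{thm:criterion} hold when a dead end is present.

The exceptional null set depends on the reference and can be nonempty, in agreement with \cite{BHB}. It may include configurations with zero initial error. Solutions that start near it can have large joint speeds, and we now bound how often this happens.

\subsection{Joint Speeds on a Finite Horizon}

\begin{theorem}\label{thm:speed}
Consider a nondegenerate arm and a smooth reference. For almost every $\xi_0$ the following holds. If no dead end lies over $\gamma([0,t_1])$, there are $C,\beta>0$, depending on $\xi_0$ and $t_1$, such that the configurations in $f^{-1}(\gamma(0))$ which stop or exceed the speed $v\geq1$ during $[0,t_1]$ have $(n-m)$-dimensional volume at most $Cv^{-\beta}$.
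\end{theorem}
\begin{proof}
Take $\xi_0$ as in Lemmas \ref{lem:sard} and \ref{lem:morse}. The compact part $0\le\tau\le t_1$ of $M$ contains finitely many critical points $p_i$, all hyperbolic saddles of $X$. If there are none, the speed is bounded. Otherwise let $r$ be the distance to them. Then $|\nabla\tau|\ge cr$ and $|\dot\theta|\le C/r$. Let $w_i(\epsilon)$ be the volume of the initial configurations whose orbits come within $\epsilon$ of $p_i$. It suffices to bound $w_i(\epsilon)$ by a positive power of $\epsilon$.

In a small ball about $p_i$, choose coordinates $(x,y)$ in which the local stable manifold is $y=0$, and a norm for which $|y|$ is nondecreasing along $X$. An orbit must raise $\tau$ by a definite amount to travel from the boundary of this ball to the ball of half the radius. Fix a small $\delta>0$, with $\delta<\tau(p_i)$ and with no critical value in $[\tau(p_i)-\delta,\tau(p_i))$. For small $\epsilon$, an orbit that comes within $\epsilon$ of $p_i$ has been in the ball since it crossed the level $\tau(p_i)-\delta$. At that level it had $|y|\le C\epsilon$. The level is transverse to $\{y=0\}$, so such points have volume $O(\epsilon)$ in it.

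Consider orbits that keep a distance $\eta$ from all earlier critical points. Up to that level, $\tau$ grows along $X$ at the rate
\[
|\nabla\tau|^2\ge c\max\big(\eta^2,\ \min_j|\tau-\tau(p_j)|\big).
\]
They therefore reach the level in flow time $O(\log(1/\eta))$. By Gronwall's inequality, pulling back to the level $0$ multiplies volumes by at most $C\eta^{-b}$, for some $b\geq1$. Thus
\[
w_i(\epsilon)\le C\epsilon\eta^{-b}+\sum_{\tau(p_j)<\tau(p_i)}w_j(\eta).
\]
Take $\eta=\epsilon^{1/(2b)}$ and use induction on $\tau(p_i)$.
\end{proof}

\subsection{The Discrete Time Law}

For a constant reference and $z=0$, the sampled controller is the damped Newton iteration for inverse kinematics \cite{LP},
\begin{equation}\label{eq:newton}
\theta^+=\theta+k\Delta t\,J^\dagger(\theta)\log\big(f(\theta)^{-1}g_{SD}\big).
\end{equation}

\begin{theorem}\label{thm:discrete}
Let $z=0$, let the constant $g_{SD}$ be a regular value of $f$, and suppose that $\theta_0$ tracks. For all sufficiently small $\Delta t$, depending on $\theta_0$, the iterates \eqref{eq:newton} from $\theta_0$ converge geometrically to a solution of $f(\theta)=g_{SD}$.
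\end{theorem}
\begin{proof}
By properness, for small $\delta$ the configurations with $|\xi|\le\delta$ form a compact set of regular points. The continuous solution reaches $|\xi|<\delta/2$ in finite time. Since \eqref{eq:newton} is its Euler approximation, the iterates reach $|\xi|<\delta$ when $\Delta t$ is small. From then on each step has length $O(\Delta t|\xi|)$, and
\[
\xi^+=(1-k\Delta t)\xi+O(\Delta t^2|\xi|^2).
\]
For small $\Delta t$, both the errors and the steps decay geometrically.
\end{proof}

\section{Results for Specific Manipulators}\label{sec:arms}

\subsection{Orientation Tracking in $SO(3)$}

Let $f$ be the orientation of the tool of a revolute arm. We assume that at least two twist angles are nonzero, which is the condition for regular configurations to exist. Write $\mathcal W=f(Q)$ for the set of reachable orientations.

\begin{theorem}\label{thm:orientation}
For each reference, almost every $\theta_0\in Q$ either tracks or stops with $\gamma(t^*)\in\partial\mathcal W$. Moreover, the following are equivalent.
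\begin{enumerate}
\item For every reference, almost every $\theta_0\in Q$ tracks.
\item $\mathcal W=SO(3)$.
\item $\alpha_1+\dots+\alpha_{n-1}\ge\pi$.
\end{enumerate}
\end{theorem}
\begin{proof}
Identify $\mathfrak{so}(3)$ with $\mathbb R^3$. The columns $J_i$ are unit vectors along the axes, and the bracket is the cross product. The last column is a constant vector $b$. The first is $R^Ta$, where $R=f(\theta)$ and $a$ is the base axis.

Consider a solution that stops as in Theorem \ref{thm:main}. At $\theta^*$ all the $J_i$ lie in the plane $\lambda^\perp$, which we orient by $\lambda$. A vector $x\in\ker J$ describes a closed polygon with edges $x_iJ_i$. By \eqref{eq:B}, $H_\lambda(x)$ is $2|\lambda|$ times its signed area.

Let $\beta_i\in[0,\pi)$ be the counterclockwise angle from the line $\mathbb RJ_i$ to the line $\mathbb RJ_{i+1}$. It equals $\alpha_i$ or $\pi-\alpha_i$, so $\beta_i\ge\alpha_i$. Choose signs $s_i$ so that the polar angle of $s_iJ_i$ is $\varphi_i=\beta_1+\dots+\beta_{i-1}$.

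Suppose that $\varphi_n>\pi$, and let $q$ be the first index with $\varphi_q>\pi$. Then $\varphi_q<2\pi$. All cyclic gaps between $\varphi_1,\dots,\varphi_q$ are less than $\pi$, so some positive combination of $s_1J_1,\dots,s_qJ_q$ vanishes. The resulting polygon is convex and counterclockwise, and has positive area. This contradicts $H_\lambda\le0$.

If $\varphi_n=\pi$, then $R^Ta=\pm b$. These rotations form two circles in $SO(3)$, which almost every command avoids by Lemma \ref{lem:sard}. So for almost every solution that stops,
\begin{equation}\label{eq:twist}
\alpha_1+\dots+\alpha_{n-1}\le\varphi_n<\pi .
\end{equation}
The angle between $s_iJ_i$ and $s_{i+1}J_{i+1}$ equals $\beta_i$ in every configuration. By the spherical triangle inequality, the angle between $s_1R^Ta$ and $s_nb$ is at most $\varphi_n$ for all $R\in\mathcal W$. It equals $\varphi_n<\pi$ at $\gamma(t^*)$, and there are rotations arbitrarily close by at which it is larger. Hence $\gamma(t^*)\in\partial\mathcal W$.

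By \eqref{eq:twist}, 3) implies 1). Taking constant references and using that $\mathcal W$ is closed, we see that 1) implies 2). Finally, orient the axes so that consecutive ones make the angles $\alpha_i$. The angle between the first and last is then at most $\sum\alpha_i$, so 2) implies 3).
\end{proof}

The seven axes of the Sawyer are consecutively perpendicular, so its twist angles sum to $3\pi$. Its orientation therefore satisfies 1). An orientation map with no zero twist angle is also nondegenerate, since $J_i\times J_{i+1}$ is a nonzero multiple of $\lambda$. For the Sawyer, \eqref{eq:twist} fails for both signs of $\lambda$ with room to spare, so every Hessian is indefinite and Theorem \ref{thm:speed} applies as well.

\subsection{Pose Tracking on a Translating Base}

Mount a revolute arm with $\sum\alpha_i\ge\pi$ on three independent prismatic joints. The resulting map to $SE(3)$ is proper. Every multiplier annihilates the translations, which form an ideal of $\mathfrak{se}(3)$, so $H_\lambda$ depends only on the rotational parts of the $J_i$. Every closed polygon extends to a vector of $\ker J$ by a suitable base velocity. The two circles become submanifolds of codimension two in $SE(3)$.

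The derivation of \eqref{eq:twist} therefore applies unchanged. For every reference in $SE(3)$, almost every configuration of this mechanism tracks.

\subsection{Arms with a Spherical Shoulder and Wrist}

An \textit{orthogonal triple} consists of three consecutive revolute axes through a common center, with the middle axis perpendicular to the other two. Such arms have a zero offset, so Theorem \ref{thm:generic} need not cover them. We treat them directly.

\begin{lemma}\label{lem:triple}
Suppose that an arm on $SE(3)$ contains an orthogonal triple. For almost every $\theta_0$ that stops, the multiplier at $\theta^*$ vanishes on the algebra $\mathfrak c$ of rotations about the center of the triple.
\end{lemma}
\begin{proof}
Let the joints be $i,i+1,i+2$, and suppose that $\lambda$ is nonzero on $\mathfrak c$. Their three columns are then dependent, so $J_{i+2}=sJ_i$ with $s=\pm1$. Since $J_i$, $J_{i+1}$ and $[J_i,J_{i+1}]$ span $\mathfrak c$, we have $\lambda([J_i,J_{i+1}])\ne0$.

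The vector $x'=e_i-se_{i+2}$ lies in $\ker J$. By \eqref{eq:B},
\[
B_\lambda(x,x')=x_{i+1}\,\lambda([J_i,J_{i+1}])\qquad(x\in\ker J).
\]
In particular $H_\lambda(x')=0$. Since $H_\lambda$ is semidefinite, $x'$ is a null vector of $B_\lambda$. Hence $x_{i+1}=0$ on $\ker J$.

The condition $J_{i+2}=\pm J_i$ defines two hypersurfaces $\theta_{i+1}=\mathrm{const}$. Apply Lemma \ref{lem:sard} to the restriction of $f$ to them. For almost every command, the columns other than $J_{i+1}$ span a space of dimension at least five at $\theta^*$, and so they span $\im J$. Thus some $x\in\ker J$ has $x_{i+1}\neq0$, a contradiction.
\end{proof}

Now consider a seven joint revolute arm made of an orthogonal triple (the shoulder), an elbow, and a second orthogonal triple (the wrist). Assume that neither center lies on the elbow axis. The distance between the centers is a function $D$ of the tool pose. The function $(D\circ f)^2$ is a nonconstant sinusoid in $\theta_4$ alone, so the arm covers a range of distances $[D_-,D_+]$.

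\begin{theorem}\label{thm:srs}
For this arm and each reference, almost every $\theta_0$ whose command satisfies $D_-<D(\gamma(t))<D_+$ for all $t\geq0$ tracks.
\end{theorem}
\begin{proof}
Suppose that such a configuration stops. By Lemma \ref{lem:triple}, we may assume that $\lambda$ vanishes on the rotations about both centers. The centers are distinct, so these rotations span a hyperplane of $\mathfrak{se}(3)$, which is the kernel of $dD$. Hence $\lambda$ is a nonzero multiple of $dD$. The equation $\lambda(J_4)=0$ now says that $\theta_4$ is a critical point of the sinusoid. Then $D(\gamma(t^*))=D_\pm$, contrary to the hypothesis.
\end{proof}

\section{Conclusion}

Pseudoinverse control is gradient ascent of time on the manifold of configurations that follow the command. This view replaces the full rank assumption by a condition on the Hessians of the arm. The condition is exact for nondegenerate arms, and for orientation control it reduces to reachability.

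Three questions remain open. We have not classified the semidefinite singularities of every special arm on $SE(3)$. Our speed bound holds on finite horizons, and we do not know when joint speeds stay bounded along a persistent reference. Finally, second order controllers give the self-motion momentum, so they are not gradient flows and will need a different argument.

\end{document}
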